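# The price of tail dependence in EV-GAN: a trade-off between width and weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The EV-GAN generator of Allouche, Girard and Gobet (2022) has approximation guarantees for its margins only. We bound from both sides what it costs to reproduce joint extremes as well. The target is a positive, multivariate regularly varying, tail dependent vector with continuous, asymptotically Pareto margins. We require a small fixed relative error on the marginal tails at all levels, and on multivariate exceedance probabilities down to a small level $p$. Suppose that the latent dimension $n$ exceeds the data dimension and that the number $J$ of neurons exceeds a constant. Then the least weight norm lies between two expressions of the form
$$\frac{C}{\log(1/p)}\max\Big\{p^{-1/n},\ \frac{e^{-cJ^2}}{p}\Big\},$$
which differ only in the constants $c$ and $C$. A fixed width therefore reaches every positive level, while no generator reaches $p=0$. The latent dimension improves the exponent of $p$ only when the width is at least of order $\sqrt{\log(1/p)}$.

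**Keywords:** Extreme-value theory, tail dependence, generative models, neural networks, lower bounds

## 1. Introduction

**Context of risks.** The most damaging stress scenarios are those in which several risk factors are large together. A simulator of a heavy-tailed vector $X\in(0,\infty)^d$ should thus be accurate for joint exceedances, and not only for each margin. Allouche et al. (2022) proposed the EV-GAN generator
$$\tilde X_m=\Big(\frac{1-Z_m^2}{2}\Big)^{-G_m(Z)},\qquad m=1,\dots,d,\tag{1}$$
where $Z$ is uniform on $[0,1]^n$, $n\ge d$, and
$$G_m(z)=N_m(z)+\sum_{k=1}^6\kappa_{m,k}\,e_k(z_m),\qquad N_m(z)=\sum_{j=1}^Ja_{m,j}\,\sigma(w_j\cdot z+b_j).\tag{2}$$
Here $\sigma$ is the ReLU function and $e_1,\dots,e_6$ are fixed correction functions. These authors prove coordinate-wise approximation rates and observe a good empirical fit of the dependence. They leave open the joint approximation problem, pointing to upper tail dependence as the difficulty. The survey of Engelke et al. (2026) still reports no guarantee on extremal dependence for this approach.

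**Background results.** More is known about other architectures; see Allouche et al. (2024) for an overview. A ReLU network fed with independent heavy-tailed noise (Huster et al., 2021) has a finitely supported angular measure (Lafon et al., 2023). Girard et al. (2024) bound its error on the stable tail dependence function in terms of the latent dimension. Lhaut et al. (2026) and Gupta and Deo (2026) build a Pareto radius into the model. None of this covers (1), where the network acts in the exponent.

The closest result in spirit concerns a neural factor copula. Nag et al. (2026, Propositions 4 and 5) show that, in their model, every finite network is asymptotically independent, while growing networks match a target factor copula at any fixed level. These statements give no rate. Lower bounds on the derivatives of generators are known for multimodal or heavy-tailed targets (Salmona et al., 2022; Tam et al., 2026). They come from separated modes or large moments, and not from dependence. Finally, Petersen et al. (2021) showed that networks of fixed size can approach functions outside their class when the weights diverge. A similar phenomenon occurs below.

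**Our contributions.** We consider regularly varying, tail dependent targets with asymptotically Pareto margins, at a small fixed relative accuracy. We identify two obstructions to reproducing their dependence down to level $p$.

The first one holds at any width and depth. It forces a Lipschitz constant of order at least $p^{-1/n}/\log(1/p)$. The second one appears when the margins must remain accurate beyond level $p$, and forces the order $e^{-CJ^2}/(p\log(1/p))$. Its dependence on $J$ comes from the correction $e_3$. This function was introduced to gain smoothness, and it turns out to govern the cost of tail dependence.

When $n>d$, we construct one-hidden-layer generators attaining the larger of these two bounds, up to a constant factor and the constant in front of $J^2$. Consequently, among accurate margins at all levels, bounded width, and weights of the smallest order, one can have any two but not all three.

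Section 2 states the results, Section 3 applies them to the benchmark of Allouche et al. (2022), and Section 4 concludes. All proofs are in the Appendix.

## 2. Main results

We first set the accuracy criteria, then give the lower bounds, and finally show that they are attained.

### 2.1 Framework

For $u\in(0,1)$, put $x=1-u$, $g=5u^4-4u^5$ and $\operatorname{li}(x)=\int_0^x\mathrm ds/\log s$. The corrections in (2) are the bounded functions of $u$ given by
$$e_1=g,\quad e_2=ux^2,\quad e_3=\frac{g}{\log x},\quad e_4=-g\operatorname{li}(x),\quad e_5=e_4+\frac{gx}{\log x},\quad e_6=\frac12\Big(e_5+\frac{gx}{\log^2x}\Big).$$
We measure the weights by the path norm (Neyshabur et al., 2015)
$$\|G\|=\max_m\sum_{j=1}^J|a_{m,j}|\,|w_j|_1 .$$
It bounds the Lipschitz constant of each $N_m$, always understood for the sup norm on the cube.

Let $d\ge2$. Our first assumption is multivariate regular variation.

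$(\mathbf H_1)$: $X\in(0,\infty)^d$ has continuous margins. There are $\gamma_1,\dots,\gamma_d>0$ and a finite measure $S$ on $\{w\in[0,1]^d:\max_mw_m=1\}$, with $c_m:=\int w_m\,\mathrm dS>0$ for all $m$, such that for all $x\in(0,\infty]^d$,
$$\lim_{r\to\infty}r\,\mathbb P\big(X_m>(rx_m)^{\gamma_m}\text{ for some }m\big)=\int\max_m\frac{w_m}{x_m}\,\mathrm dS(w).$$

This means that the copula lies in a maximum domain of attraction (de Haan and Ferreira, 2006, Chapter 6) and that $\mathbb P(X_m>x)\sim c_mx^{-1/\gamma_m}$. The latter property follows from the second-order assumption of Allouche et al. (2022). Our second assumption is tail dependence of one pair of coordinates.

$(\mathbf H_2)$: $\chi:=\int\min(w_1/c_1,\,w_2/c_2)\,\mathrm dS(w)>0$.

Write $X\not\le x$ when $X_m>x_m$ for some $m$. Given $\epsilon>0$ and a level $p$, we consider two requirements on the generator.

**(a)** $|\mathbb P(\tilde X\not\le x)-\mathbb P(X\not\le x)|\le\epsilon\,\mathbb P(X\not\le x)$ for all $x\in(0,\infty]^d$ such that $\mathbb P(X\not\le x)\ge p$.

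**(b)** $|\mathbb P(\tilde X_m>x)-\mathbb P(X_m>x)|\le\epsilon\,\mathbb P(X_m>x)$ for all $m$ and all $x>0$.

Requirement (a) covers the bulk, the margins and the dependence, down to level $p$. Requirement (b) says that the margins extrapolate correctly. It controls the scale constants $c_m$, and so asks for more than correct tail-indices.

In this section, $c,C,J_0,p_0$ denote positive constants depending only on the law of $X$, on $n$ and on $\epsilon$.

### 2.2 Lower bounds

In the next two propositions, $n\ge d$ and the $N_m$ in (2) may be arbitrary $L$-Lipschitz functions, for instance deep networks. The first one limits the dependence that (1) can produce.

**Proposition 1** *For all $x_1,x_2>0$ and $\tau\in(0,1)$,*
$$\mathbb P(\tilde X_1>x_1,\tilde X_2>x_2)\le2\tau+\big(1+L\log(2/\tau)\big)^n\,\mathbb P(\tilde X_1>x_1/e)\,\mathbb P(\tilde X_2>x_2/e).$$

**Proposition 2** *Assume $(\mathbf H_1)$ and $(\mathbf H_2)$ hold. Let $0<\epsilon\le\chi/12$, $0<p\le p_0$ and $K=\max_{m,k}|\kappa_{m,k}|$.*

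*(i) If (a) holds, then $L\log(1/p)\ge c\,p^{-1/n}$.*

*(ii) If (a) and (b) hold, then $L\log(1/p)\ge c\,e^{-CK}/p$.*

*(iii) If (b) holds and each $N_m$ is piecewise affine with at most $J\ge1$ breakpoints on every line, then $K\le CJ^2$.*

The mechanism behind (ii) and (iii) is the following. The far tail of $\tilde X_m$ is produced next to the part of the face $\{z_m=1\}$ where $G_m=\gamma_m$. For two different outputs these regions hardly meet. They must therefore be so thin that they only matter below level $p$, which makes the network steep.

The regions can be thicker if the relevant part of the face is small. The scale of the tail is then restored by $e_3$, which multiplies large outputs by $e^{-\kappa_{m,3}}$. In the bulk, however, ReLU units must cancel this correction, and this takes about $\sqrt{|\kappa_{m,3}|}$ of them.

### 2.3 Attainable cost

Let $W(J,p)$ be the infimum of $\|G\|$ over the generators (1)–(2) with at most $J$ neurons that satisfy (a) and (b).

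**Theorem 3** *Assume $(\mathbf H_1)$ and $(\mathbf H_2)$ hold, $n>d$ and $0<\epsilon\le\chi/12$. For all $J\ge J_0$ and $0<p\le p_0$,*
$$c\,\max\Big\{p^{-1/n},\frac{e^{-CJ^2}}{p}\Big\}\ \le\ W(J,p)\,\log(1/p)\ \le\ C\,\max\Big\{p^{-1/n},\frac{e^{-cJ^2}}{p}\Big\}.$$
*The upper bound holds for every $\epsilon>0$ and does not require $(\mathbf H_2)$.*

In particular, joint approximation in the sense of (a) and (b) is possible with a width that does not depend on $p$. At both ends of the range of widths, the order of the cost is exact.

**Corollary 4** *Under the assumptions of Theorem 3, as $p\to0$:*

*(i) if $J\ge J_0$ is fixed, then $W(J,p)\asymp p^{-1}/\log(1/p)$;*

*(ii) if $J_0\le J=o(\sqrt{\log(1/p)})$, then $W(J,p)=p^{-1+o(1)}$;*

*(iii) if $J\ge C\sqrt{\log(1/p)}$, then $W(J,p)\asymp p^{-1/n}/\log(1/p)$.*

The threshold on the width is entirely due to requirement (b). Let $W_{\mathrm a}(J,p)$ be the same infimum under (a) alone.

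**Theorem 5** *Under the assumptions of Theorem 3, for all $J\ge J_0$ and $0<p\le p_0$,*
$$c\,p^{-1/n}\le W_{\mathrm a}(J,p)\log(1/p)\le C\,p^{-1/n}.$$

## 3. Illustration on the Gumbel–Burr model

The simulated data of Allouche et al. (2022) have Burr margins and a Gumbel copula with parameter $\mu>1$. Both assumptions hold, with $\chi=2-2^{1/\mu}$.

The probability that two coordinates exceed their quantiles of order $1-q$ is equivalent to $\chi q$ as $q\to0$. For any generator satisfying (b), Proposition 1 with $\tau=q^2$ bounds the simulated probability of this event by
$$Cq^2\big(1+\|G\|\log(1/q)\big)^n.$$
Such a generator thus underestimates joint risk by a factor that tends to infinity.

This does not conflict with the experiments of that paper. They use $10^4$ observations and latent dimensions of at least 10, and they assess dependence through Kendall's function, which concerns the whole copula.

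## 4. Conclusion

For the tail dependent targets considered here, an EV-GAN generator reproduces joint extremes only down to a positive level. Theorem 3 shows how this level depends on the weights, the width and the latent dimension.

Several points are not settled. The constants in front of $J^2$ in the two bounds differ. The constructions need $n>d$, whereas the lower bounds also cover $n=d$. We have not quantified $J_0$ in terms of $\epsilon$, and we do not claim that adversarial training finds the generators constructed here.

---

Appendix A contains three lemmas, which are used in Appendix B. We work with the uniform vector $t=\mathbf 1-Z$ and write $|E|$ for Lebesgue measure. Then
$$\log\tilde X_m=\ell(t_m)\,G_m,\qquad \ell(x):=\log\frac{2}{x(2-x)}=\log(1/x)+O(x).$$
The function $\ell$ decreases on $(0,1]$, and $\max\{\log2,\log(1/x)\}\le\ell(x)\le\log(2/x)$.

A *network* is a function $\sum_ja_j\sigma(w_j\cdot t+b_j)$ on the cube, with norm $\sum_j|a_j||w_j|_1$. A continuous piecewise affine function of $w\cdot t$, with $q$ pieces and slopes at most $L$ in absolute value, is a network with $O(q)$ neurons and norm $O(qL|w|_1)$.

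## Appendix A. Auxiliary results

The first lemma concerns the corrections. Part (ii) relies on the classical sublevel set estimate; see Carbery et al. (1999).

**Lemma 6** *Let $\kappa\in\mathbb R^6$ and $E_\kappa=\sum_k\kappa_ke_k$.*

*(i) For $x\in(0,1/2]$, $\ \ell(x)E_\kappa(1-x)=\kappa_1\ell(x)-\kappa_3+O(|\kappa|_\infty x)$.*

*(ii) Let $N$ be piecewise affine on $[0,1]$ with at most $J\ge1$ breakpoints. If $|N+E_\kappa|\le M$ on a set of measure at least $1/2$, then $|\kappa|_\infty\le CMJ^2$, where $C$ is an absolute constant.*

**Proof** (i) This follows from $g=1+O(x^2)$ and $|\operatorname{li}(x)|\le x/|\log x|$.

(ii) We first show that $E_\kappa$ is affine only if $\kappa=0$. Write $\sum_{k\ge3}\kappa_ke_k=g\,P(x)$, where
$$P(x)=\frac{a_0+a_1x}{\log x}+\frac{a_2x}{\log^2x}+a_3\operatorname{li}(x)$$
and $(a_0,\dots,a_3)$ is an invertible linear image of $(\kappa_3,\dots,\kappa_6)$. If $E_\kappa$ is affine, then $P$ extends analytically to $x=0$. Since $P\to0$ there, we get $P=O(x)$, so $a_0=0$. Then $P=o(x)$, and hence $P=O(x^2)$. The expansion
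$$\operatorname{li}(x)=\frac{x}{\log x}+\frac{x}{\log^2x}+(2+o(1))\frac{x}{\log^3x}$$
now gives $a_1=a_2=a_3=0$. Finally $\kappa_1=\kappa_2=0$, because $e_1$ and $e_2$ have degrees 5 and 3.

Thus, for $|\kappa|_\infty=1$, the function $E_\kappa''$ is analytic and not identically zero on $(0,1)$. It is bounded away from zero on finitely many disjoint compact intervals of total length at least $3/4$, and the same intervals serve for nearby $\kappa$. By compactness and homogeneity, there are $c>0$ and $q\in\mathbb N$ with the following property: for every $\kappa$, one has $|E_\kappa''|\ge c|\kappa|_\infty$ on at most $q$ disjoint intervals of total length at least $3/4$.

Cut these intervals at the breakpoints of $N$. On one of the at most $J+q$ pieces, $|N+E_\kappa|\le M$ holds on a set of measure at least $a:=1/(4(J+q))$. Choose three points of this set at mutual distances at least $a/3$. The second divided difference of $N+E_\kappa$ at these points is at most $27M/a^2$ in absolute value. It also equals $E_\kappa''/2$ at some point of the piece. Hence $c|\kappa|_\infty\le54M/a^2$. ■

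The next two lemmas confine a one-hidden-layer network to a range of values of $t_n$. The price is a region of negative values, which will be harmless since it produces small outputs.

**Lemma 7** *Let $\delta\in(0,1)$ and $\zeta=t_n-t^*$ for some $t^*$. Let $\lambda_1,\dots,\lambda_q$ be affine functions, each within $\delta$ of $\zeta$ or of $-\zeta$ on the cube, with both signs occurring. Put $D=\max(0,\lambda_1,\dots,\lambda_q)$. For $h>0$ and $L\ge h/\delta$, there is a network $\Gamma$ with $O(q)$ neurons and norm $O(qL)$ such that*
$$\Gamma=h\ \text{ on }\{D=0\},\qquad\Gamma\le(h-LD)_+,\qquad\Gamma=0\ \text{ on }\{|\zeta|\ge3\delta\}.$$

**Proof** Let $q_\pm\ge1$ count the functions of each sign, and put $P=\sum_j\min\{h,L\sigma(\lambda_j)\}$. Then $P\ge\min(h,LD)$, and $P=q_\pm h$ when $\pm\zeta\ge2\delta$.

Let $\psi(\zeta)$ equal $h$ for $|\zeta|\le2\delta$, equal $q_\pm h$ for $\pm\zeta\ge3\delta$, and be affine in between. Set $\Gamma=\psi(\zeta)-P$. For $|\zeta|\le2\delta$ we have $\Gamma\le(h-LD)_+$. For $|\zeta|\ge2\delta$ we have $\Gamma\le0$, with equality when $|\zeta|\ge3\delta$. If $D=0$, then $|\zeta|\le\delta$ and $P=0$, so $\Gamma=h$. The norm bound follows from $|\nabla\lambda_j|_1\le1+2\delta$ and $|\psi'|\le qL$. ■

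The density argument in the following proof is the classical one for ridge functions with restricted directions (Lin and Pinkus, 1993).

**Lemma 8** *Let $f$ be continuous on the cube and vanish for $t_n\le2\eta$. For every $\eta''>0$, there is a network $B$ such that $B\le f+\eta''$ everywhere, $|B-f|\le\eta''$ for $t_n\ge2\eta$, and $B=0$ for $t_n\le\eta$.*

**Proof** Write $t'=(t_1,\dots,t_{n-1})$. The powers $(t_n+w\cdot t')^j$ with $|w|_1<\eta/10$ span all polynomials, as is seen by differentiating in $w$ at $0$. By the Weierstrass theorem and interpolation, $f$ is within $\eta''$ of a finite sum $\sum_j\psi_j(t_n+w_j\cdot t')$, where $|w_j|_1<\eta/10$ and each $\psi_j$ is continuous and piecewise affine.

Modify each $\psi_j$ below $1.6\eta$ so that it vanishes below $1.4\eta$. The sum is unchanged for $t_n\ge1.7\eta$ and vanishes for $t_n\le1.3\eta$. It remains to subtract a large multiple of a trapezoidal function of $t_n$, equal to 1 on $[1.3\eta,1.7\eta]$ and to 0 outside $[\eta,2\eta]$. ■

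## Appendix B. Proof of main results

**Proof of Proposition 1.** Split the cube into $q^n$ equal subcubes, where $q=1+\lfloor L\log(2/\tau)\rfloor$. Define $Y'_m$ as $\log\tilde X_m$ with $N_m$ replaced by its value at the centre of the subcube containing $t$. When $t_m\ge\tau$, we have $|Y_m'-\log\tilde X_m|\le1/2$.

Let $A_m=\{t_m\ge\tau,\ Y'_m>\log x_m-1/2\}$, so that $A_m\subset\{\tilde X_m>x_m/e\}$. The probability to be bounded is at most $2\tau+\mathbb P(A_1\cap A_2)$. On a subcube $\Delta$, the event $A_m$ depends on $t_m$ only. Therefore
$$\mathbb P(A_1\cap A_2)=q^n\sum_\Delta\mathbb P(A_1\cap\Delta)\,\mathbb P(A_2\cap\Delta)\le q^n\,\mathbb P(A_1)\,\mathbb P(A_2).\qquad\blacksquare$$

From now on, we replace $X_m$ by $X_m^{1/\gamma_m}$ and $G_m$ by $G_m/\gamma_m$. This preserves (a) and (b) and only affects constants, so we assume $\gamma_m=1$. Set $Y_m=\log X_m$ and $\tilde Y_m=\log\tilde X_m$.

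**Proof of Proposition 2.** Put $q=2p$ and $y_m=\log(c_m/q)$ for $m=1,2$. As $p\to0$, each event $\{Y_m>y_m\}$ has probability $(1+o(1))q$, and their union has probability $(2-\chi+o(1))q$. Requirement (a) and inclusion–exclusion give
$$\mathbb P(\tilde Y_1>y_1,\tilde Y_2>y_2)\ge(\chi-4\epsilon-o(1))\,q.\tag{3}$$

(i) By (a), $\mathbb P(\tilde Y_m>y_m-1)\le Cp$. Proposition 1 with $\tau=p^2$ and (3) yield $(1+L\log(2/p^2))^n\ge c/p$, and the claim follows.

(ii) We may increase $K$ so that $K\ge1$. Let $F_m$ be the value of $N_m+\kappa_{m,1}$ after setting $t_m=0$. It is a continuous function of the other coordinates. By Lemma 6(i), for $t_m\le1/2$,
$$\tilde Y_m=F_m\,\ell(t_m)-\kappa_{m,3}+O\big((K+L\log(1/t_m))\,t_m\big).\tag{4}$$
If $F_m>1$ somewhere, then $F_m$ exceeds some $a>1$ on a set of positive measure. In that case $e^y\,\mathbb P(\tilde Y_m>y)\to\infty$, contrary to (b). Hence $F_m\le1$, and $\tilde Y_m+\log t_m$ is bounded above.

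Conditionally on the other coordinates, $e^y$ times the probability of $\{\tilde Y_m>y\}$ is therefore bounded. By (4), it tends to $e^{-\kappa_{m,3}}\mathbf 1\{F_m=1\}$ as $y\to\infty$. Dominated convergence and (b) give
$$e^{-\kappa_{m,3}}\,\mathbb P(F_m=1)\ge(1-\epsilon)c_m.\tag{5}$$

Suppose that $L\log(1/p)\le c_*e^{-2K}/p$ for a small constant $c_*$. By (i) we have $L\ge1$, so $e^{2K}p\le c_*$ and $K\le\log(1/p)$. Define
$$x_m=(1-\epsilon)e^{-\kappa_{m,3}-y_m}\le Ce^Kp,\qquad S_m=\{F_m=1,\ t_m\le x_m\}.$$
Then $x_m\le1/e$ and $\log(1/x_m)\le C\log(1/p)$. On $S_m$, the remainder in (4) is at most $CL\log(1/p)e^Kp\le Cc_*<\epsilon$ in absolute value. Hence $S_m\subset\{\tilde Y_m>y_m\}$.

By (5), $\mathbb P(S_m)\ge(1-\epsilon)^2q$. So the event $\{\tilde Y_m>y_m\}\setminus S_m$ has probability at most $(3\epsilon+o(1))q$. Moreover,
$$\mathbb P(S_1\cap S_2)\le x_1x_2\le Ce^{2K}p^2\le\epsilon q .$$
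The left-hand side of (3) is thus at most $(7\epsilon+o(1))q$. This contradicts $\chi\ge12\epsilon$.

(iii) By (b), there is a constant $M$ with $\mathbb P(|\tilde Y_m|\le M)\ge1/2$. On this event $|G_m|\le M/\log2$. By Fubini's theorem, the latter bound holds on at least half of some segment crossing the cube parallel to the $m$th axis. Lemma 6(ii) concludes. ■

**Proof of Theorem 3.** The lower bound follows from Proposition 2. For the upper bound, define on $(-\infty,\infty]^d$
$$Q(y)=\mathbb P(Y\not\le y),\qquad\tilde Q(y)=\mathbb P(\tilde Y\not\le y),\qquad\Omega(y)=\min(1,e^{-\min y}).$$
By $(\mathbf H_1)$, $Q\asymp\Omega$.

Fix a small $\eta>0$. Four parameters $s_0,\kappa_0,M,T$ will be taken large, in this order. Constants in $O(\cdot)$ depend only on the law of $X$ and on $n$. The constants $c,C$, and those in $\asymp$, may also depend on $\eta$ and $s_0$, but not on $\kappa_0,M,T$ or on $\kappa$ below. We consider two cases:
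$$\text{(A)}\quad\kappa_0\le\kappa\le T/4,\qquad\qquad\text{(B)}\quad\kappa=(1-1/n)T+\kappa_0 .$$
In both, set
$$L=\frac{Me^{T-\kappa}}{T},\qquad\alpha=\frac1{2n^2},\qquad\tau=e^{-\alpha\kappa/(2n)}.$$
We shall build a generator with at most $C_1\sqrt\kappa$ neurons and norm at most $CL$ such that
$$\tilde Q(y)=Q(y)+O(\eta\,\Omega(y))+O(e^{-T}),\tag{6}$$
where the last term is absent if $y$ has a single finite coordinate.

This implies the theorem. Take $\eta$ to be a small multiple of $\min(\epsilon,1)$ and $T=\log(1/(\eta p))$, so that (6) gives (a) and (b). If $J\ge C_1\sqrt T$, use case (B). Otherwise use case (A) with $\kappa=J^2/(4C_1^2)$, which is at least $\kappa_0$ for $J\ge J_0$.

The only nonzero correction coefficients are $\kappa_{m,3}=-\kappa$. With $\varphi(x)=-e_3(1-x)$, we thus have $G_m=N_m+\kappa\varphi(t_m)$. The function $\varphi$ is of class $C^2$ on $(0,1]$, and $0\le\varphi(x)\le1/\log(1/x)$. We build the $N_m$ separately and concatenate their hidden layers.

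*Step 1: Decomposition of the target.* Let $V(y)=\int\max_m(w_me^{-y_m})\,\mathrm dS$. The convergence $e^sQ(s\mathbf 1+y)\to V(y)$ is uniform on $[0,\infty]^d$, since these functions are monotone and the limit is continuous.

Move the mass of $S$ by at most $\eta$ to finitely many points $(e^{u_{i1}},\dots,e^{u_{id}})$, $i=1,\dots,I$, with weights $\pi_i>0$, finite $u_{im}$, and $\max_mu_{im}=0$. For $s_0$ large and $\min y\ge s_0/2$,
$$Q(y)=V_0(y)+O(\eta\,\Omega(y)),\qquad V_0(y):=\sum_i\pi_i\max_me^{u_{im}-y_m}.$$
We call $s\mapsto s\mathbf 1+u_i$ the $i$th *ray*. Put $Q_0(y)=\mathbb P(Y\not\le y\mid\max Y\le s_0)$ and
$$R(y)=\sum_i\pi_i\int_{s_0}^\infty\mathbf 1\{s\mathbf 1+u_i\not\le y\}\,e^{-s}\,\mathrm ds .$$
We claim that
$$Q=Q_0+R+O(\eta\,\Omega).\tag{7}$$
Since $\mathbb P(\max Y>s_0)\le\eta$, it suffices to compare $R(y)$ with $\mathbb P(Y\not\le y,\max Y>s_0)$.

- If $\min y\ge s_0$, they equal $V_0(y)$ and $Q(y)$.
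- If $s_0/2\le\min y<s_0$, they equal $V_0(y)+V_0(s_0\mathbf 1)-V_0(y\wedge s_0\mathbf 1)$ and the same expression in $Q$.
- If $\min y<s_0/2$, both are $O(e^{-s_0})=O(\eta\,\Omega(y))$.

This proves (7). Note also that $R=O(\Omega)$, and that shifting $y$ by $O(\eta)$ multiplies $R(y)$ by $1+O(\eta)$.

*Step 2: The bulk.* Let $U$ be uniform on $[2\eta,1]$. There are a continuous map $v:[0,1]\to(-\infty,s_0]^d$, vanishing on $[0,2\eta]$, and $\eta'\in(0,\eta]$ such that
$$\sup_y\big|\mathbb P(v(U)\pm\eta'\mathbf 1\not\le y)-Q_0(y)\big|\le\eta e^{-s_0}.\tag{8}$$
Indeed, the conditional law defining $Q_0$ is a measurable image of $U$, and a measurable map is a limit in probability of continuous ones. Weak convergence to a law with continuous margins is uniform for distribution functions. Both terms in (8) vanish when $\min y\ge s_0+1$, so their difference is $O(\eta\,\Omega)$.

Let $B_m$ be given by Lemma 8 for $f(t)=v_m(t_n)/\ell(\max(t_m,\eta))$ and $\eta''=\eta'/(2\ell(\eta))$. Fix a constant $A\ge4n/\alpha$ that bounds all the $B_m$ from above. For $\kappa_0$ large, $2\tau<\eta$ and $\kappa\varphi\le A$ on $(0,2\tau]$.

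There is a continuous piecewise affine function $b$, with at most $C\sqrt\kappa$ pieces and slopes bounded by $C\kappa/\tau$, such that $b=-5A$ on $[0,\tau]$ and
$$|b+\kappa\varphi|\le\eta''\text{ on }[2\eta,1],\quad b+\kappa\varphi\le\eta''\text{ on }[\eta,2\eta],\quad b+\kappa\varphi\le-4A\text{ on }(0,\eta].\tag{9}$$
To obtain it, interpolate $-\kappa\varphi$ on a uniform grid of $[\eta,1]$. On $[\eta,2\eta]$, subtract the affine function that vanishes at $2\eta$ and brings the value at $\eta$ down to $-5A-\kappa$. Keep this value on $[2\tau,\eta]$ and interpolate on $[\tau,2\tau]$.

The network $N_m$ is the sum of $b(t_m)$, of $B_m$, and of the terms constructed in Steps 3 and 4. Those terms are supported in disjoint *layers*, meaning sets where $t_n$ lies in a subinterval of $(0,\eta)$. There is one exception, denoted by $\Gamma'$, which takes values in $[0,3A]$ and is supported in $\{t_m\le\tau\}$.

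Consider a point where no layer term of $N_m$ is positive. By (9), $\tilde Y_m\le0$ if $t_m\le\eta$, and $\tilde Y_m\le v_m(t_n)+\eta'$ otherwise. Moreover, $|\tilde Y_m-v_m(t_n)|\le\eta'$ if $t_m,t_n\ge2\eta$. Together with (8), this gives
$$\mathbb P(\tilde Y\not\le y,\ t_n\ge2\eta)=Q_0(y)+O(\eta\,\Omega(y)).\tag{10}$$
Since $R=O(\eta)$, this already proves (6) when $\min y\le1$. From now on, $\min y>1$. In $\{t_n<2\eta\}$, the inequality $\tilde Y_m>y_m$ then requires a layer term of $N_m$ to be positive.

*Step 3: The rays up to a level of order $\kappa$.* We use the independence of the digits of an exponential variable (see Marsaglia, 1971) to produce $q^2$ levels with $O(q)$ neurons. Define
$$a_0=s_0,\qquad q_l=\lfloor\sqrt{\alpha a_l/\eta}\rfloor,\qquad a_{l+1}=a_l+\eta q_l^2 ,$$
so that $1+\alpha/4\le a_{l+1}/a_l\le1+\alpha$. Let $s_1$ be the first $a_l$ that is at least $(1+\alpha)\kappa$. We have
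$$(1+n\alpha)(1+\alpha)(1-1/n)<1,\tag{11}$$
and in particular $s_1\le(1+\alpha)^2\kappa<T$.

Fix a ray $i$ and an index $l$ with $a:=a_l<s_1$, and write $q=q_l$. Give this pair its own layer $\{|\zeta|\le2/a\}$, where $\zeta=t_n-t^*$. For $s_0$ large, all these layers fit disjointly in $\{\eta/2<t_n<\eta\}$. Use the coordinates
$$\xi_n=\zeta,\qquad\xi_j=\zeta+(t_j-1/2)/a\quad(j<n),$$
for which $\mathrm dt=a^{n-1}\mathrm d\xi$. Define $\mu$ by $a^{n-1}\mu^n=\pi_i(1-e^{-\eta})e^{-a}$. For $s_0$ large, $a^2q\mu\le\eta$. For $0\le j<q$, put
$$E_j=3j\mu+[0,\mu e^{-\eta j}],\qquad E'_j=3j\mu+[0,\mu e^{-\eta qj}].$$
For an interval $E$, let $\psi_E$ be the trapezoidal function equal to 1 on $E$ and vanishing at distance at least $\eta|E|$ from $E$. Let $\psi$ be the trapezoidal function equal to 1 on $[-1/a,1/a]$ and vanishing outside $[-2/a,2/a]$. Set
$$\Sigma=\sum_{j<q}(2a+\eta j)\psi_{E_j}(\xi_1)+\sum_{j<q}(2a+\eta qj)\psi_{E'_j}(\xi_2)+2a\sum_{j=3}^n\psi_{[0,\mu]}(\xi_j),$$
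and add to $N_m$ the network
$$\Gamma=\frac{\Sigma-(2na-a-u_{im})\,\psi(\zeta)}{\ell(1/2)}.$$
The function $\Sigma$ vanishes for $|\zeta|\ge1/a$, so $\Gamma$ is supported in the layer. If one of the $n$ coordinates contributes nothing to $\Sigma$, then $\Sigma\le2(n-1)a+\alpha a$, and so $\Gamma\le0$.

Now consider the box $\{\xi\in E_j\times E'_{j'}\times[0,\mu]^{n-2}\}$ and put $s=a+\eta(j+qj')$. Its volume is $\pi_i\int_s^{s+\eta}e^{-x}\mathrm dx$, and $\ell(1/2)\Gamma=s+u_{im}\in[0,2a]$ on it. There, the first $n-1$ coordinates of $t$ are within $6aq\mu$ of $1/2$. So the box lies in the cube and, by (9),
$$\tilde Y_m=s+u_{im}+O(\eta).\tag{12}$$
Enlarging the box to the supports of the trapezoids multiplies its volume by $1+O(\eta)$, and (12) remains valid as an upper bound. The enlargements therefore contribute $O(\eta\,\Omega)$ to $\tilde Q$. As $l,j,j'$ vary, the intervals $[s,s+\eta)$ tile $[s_0,s_1)$.

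This step uses at most $C\sum_lq_l\le C\sqrt\kappa$ neurons. Its norm is at most $C\kappa^4e^{(1/n+\alpha)(1+\alpha)\kappa}$. By (11) and $T-\kappa\ge T/n-\kappa_0$, this is at most $L$ for $T$ large. The same holds for the norm of $b$.

*Step 4: The rays up to level $T$, and the marginal tails beyond.* Place $I+d$ disjoint layers $\{|\zeta|\le3\delta\}$ in $\{0<t_n<\eta/2\}$, with $\delta$ a constant. There is one for each ray and one for each margin. To each layer we attach an exponent $k$, a mass $\pi$, and a line $o+\mathbb R\theta$ in the plane $\{\zeta=0\}$.

- For ray $i$, take $k=n$ in case (A) and $k=1$ in case (B). Take $\pi=\pi_i$, and $o_j=0$, $\theta_j=e^{-u_{ij}/k}$ for $j\le d$.
- For margin $m$, take $k=1$, $\pi=\bar c_m:=\sum_i\pi_ie^{u_{im}}$, $o_m=0$ and $\theta_m=1$.

The other coordinates of $\theta$ are 0, and the other $o_j$ with $j<n$ are $1/2$.

Choose affine coordinates $(r,\xi)\in\mathbb R\times\mathbb R^{n-1}$ such that $t-o-r\theta$ is a linear function of $\xi$. We also require that $\xi_1,\dots,\xi_{n-1}$ and $\delta'r$ be within $\delta/2$ of $\zeta$ on the cube, for some constant $\delta'>0$. To achieve this, take for the $\xi_j$ the function $\zeta$ and small perturbations of it that vanish on the line. Then take $r=r_0+\zeta/\delta'$, where $r_0$ is affine, $r_0(o+x\theta)=x$, and $\delta'$ is small.

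Write $\omega(r)=\omega r$ if $k=n$, and $\omega(r)=\omega$ if $k=1$. The number $\omega\asymp e^{-\kappa/(n-1)}$ is defined by the identity, in $\mathbb R^n$,
$$\big|\{0\le r\le x,\ |\xi|_\infty\le\omega(r)\}\big|=\pi e^{-\kappa}x^k.\tag{13}$$
Note that
$$\omega e^{T-\kappa}\ge1\ \text{ in case (A)},\qquad\omega e^{T-\kappa}\asymp e^{-n\kappa_0/(n-1)}\ \text{ in case (B)}.\tag{14}$$
Put $h=5A+k$. We add the following networks to $N_m$.

- *Ray $i$.* Apply Lemma 7 to the functions $\pm\xi_j-\omega(r)$, $\delta'(r-r_+)$ and $\delta'(r_--r)$, where $r_+=e^{(\kappa-s_1)/k}$ and $r_-=e^{(\kappa-T+u_{im})/k}$.
- *Margin $m$, case (B).* Apply Lemma 7 to $\pm\xi_j-\omega$ and $\delta'(r-r_+)$, where $r_+=e^{\kappa-T}$.
- *Margin $m$, case (A).* With $r_+=e^{\kappa-T}$, add $\Gamma'+\Gamma''$. Here $\Gamma'=(h/2-L(t_m-r_+)_+)_+$, and $\Gamma''$ comes from Lemma 7 with height $h/2$ and the functions $\pm\xi_j-\omega$. In this case set $D=\max(0,t_m-r_+,|\xi|_\infty-\omega)$.

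The hypotheses of Lemma 7 hold for $\kappa_0$ and $T$ large. For each of these networks, call $\{D=0\}$ the *core*. Call *border* the set where $D>0$ and the network is positive. In the third item, the border is instead the set where $D>0$ and both $\Gamma'$ and $\Gamma''$ are positive.

On the core and the border, $D<h/L$. Hence $t_m\le C(r_++\omega+1/L)\le C\tau^2\le\tau$, and $b(t_m)=-5A$.

In case (A), two side effects must be checked.

- The function $\Gamma'$ vanishes unless $t_m\le CTe^{-3T/4}$. It therefore vanishes on the enlarged boxes of Step 3. It also vanishes on the cores and borders of the rays, where $t_m\ge ce^{-T/n}$.
- Where $\Gamma''>0=\Gamma'$, (9) gives $\tilde Y_m\le C$. This set has measure at most $C(\omega+h/L)^{n-1}\le Ce^{-\kappa_0}$, so it contributes $O(\eta\,\Omega)$ for $\kappa_0$ large.

Thus $N_m=k$ on a core and $N_m\le k-LD$ on a border. By Lemma 6(i) and $\kappa\tau\le\eta$,
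$$\tilde Y_m=\kappa-k\log t_m+O(\eta)\quad\text{on a core},\tag{15}$$
$$\tilde Y_m\le\kappa-k\log t_m+1-L\,\ell(t_m)\,D\quad\text{on a border}.\tag{16}$$

On the polytope defining the core of ray $i$, we have $t_j=\theta_jr(1+O(\eta))$ for $j\le d$. This holds for $\kappa_0$ large, because $\omega$ is small in case (A), and $\omega/r_-$ is small in case (B) by (14). In particular, the polytope lies in the cube. Put $s=\kappa-k\log r$. By (13), $s$ has density $\pi_ie^{-s}$ on the core, which corresponds to $s\ge s_1$ and $s+u_{im}\le T$. By (15), relation (12) holds there. The variable $s$ is the same for all outputs.

The core of margin $m$ is the cylinder $\{|\xi|_\infty\le\omega\}$, cut at $t_m=(1+O(\eta))e^{\kappa-T}$. By (13) and (15), the part of it where $\tilde Y_m>y_m$ has measure
$$(1+O(\eta))\,\bar c_m\,e^{-\max(y_m,T)}.\tag{17}$$

*Step 5: The borders are negligible.* For each border, we exhibit numbers $\Lambda$ and $\varrho$ such that $L\ell(t_m)\ge\Lambda$ on the border, $\Lambda\varrho\ge cMe^{-2\kappa_0}$, and
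$$\big|\{0<D\le w,\ 0\le t_m\le x\}\big|\le Ce^{-\kappa}x^k\,\frac w\varrho\Big(1+\frac w\varrho\Big)^{n-2}\tag{18}$$
for all $x>0$ and $0<w\le h/L$.

Suppose first that $k=1$, and take $\varrho=\min(\omega,e^{\kappa-T})$. We compute in the coordinates $(t_m,\xi)$.

- The part where $\omega<|\xi|_\infty\le\omega+w$ has measure at most $Cxw(\omega+w)^{n-2}$.
- The part where $|\xi|_\infty\le\omega$ lies within $Cw$ of an end of the core, so its measure is at most $C\omega^{n-1}\min(w,x)$. At the ends, $t_m\ge ce^{\kappa-T}$. This part is therefore empty unless $x+w\ge c\varrho$, and then $\min(w,x)\le Cwx/\varrho$.

This proves (18). On the border we have $\ell(t_m)\ge cT$, since $t_m\le CTe^{-3T/4}$ in case (A) and $t_m\le\tau$ in case (B). By (14), $\Lambda=cLT$ is suitable.

Suppose now that $k=n$, so that we are in case (A). Take $\Lambda=L\log2$ and $\varrho=\omega r_-$. Since $n\ge3$, we have $\varrho\ge ce^{-T/2}$, and so $L\varrho\to\infty$ as $T\to\infty$. On $\{D\le w\}$,
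$$r_--Cw\le r\le r_++Cw,\qquad|\xi|_\infty\le\omega r(1+2w/\varrho),\qquad t_m\asymp r .$$
Within $\{t_m\le x\}$, the lateral part has measure at most $C\omega^{n-1}x^nw/\varrho$. The two ends have measure at most $C\omega^{n-1}x^nw/r_-$. This proves (18) again.

Now split a border into the slices $j<\Lambda D\le j+1$, $j\ge0$. On slice $j$, (16) shows that $\tilde Y_m>y_m$ forces $t_m^k\le e^{\kappa+1-y_m-j}$. Once $\Lambda\varrho\ge1$, (18) gives
$$\big|\text{border}\cap\{\tilde Y_m>y_m\}\big|\le\frac{Ce^{-y_m}}{\Lambda\varrho}\sum_{j\ge0}(j+1)^{n-1}e^{-j}.$$
For $M$ large, all borders together contribute at most $\eta\,\Omega(y)$.

*Step 6: Conclusion.* By Steps 3 and 4, the boxes and the ray cores realize each ray $i$ with density $\pi_ie^{-s}$ for $s\ge s_0$. Output $m$ satisfies (12) as long as $s+u_{im}\le T$. The omitted parts of the rays, and the cores of the margins, have total mass $O(e^{-T})$. Hence
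$$\mathbb P(\tilde Y\not\le y,\ t_n<2\eta)=R(y)+O(\eta\,\Omega(y))+O(e^{-T}).$$
If only $y_m$ is finite, the omitted part of $R(y)$ is
$$\sum_i\pi_i\int\mathbf 1\{s+u_{im}>\max(y_m,T)\}\,e^{-s}\,\mathrm ds=\bar c_m\,e^{-\max(y_m,T)}.$$
It is restored by (17) up to $O(\eta\,\Omega(y))$, so the term $O(e^{-T})$ disappears. Together with (7) and (10), this proves (6).

Finally, the $B_m$ and Step 4 use at most $C$ neurons and have norm at most $CL$. The bounds on the width and the norm follow. ■

**Proof of Corollary 4.** Compare the two terms of each maximum in Theorem 3. ■

**Proof of Theorem 5.** The lower bound is Proposition 2(i).

For the upper bound, repeat case (A) above with $\kappa=\kappa_0$ and three changes: omit the networks of the margins, omit the functions $\delta'(r_--r)$, and take $L=Me^{T/n}/T$. Constants may now depend on $\kappa_0$. The width does not depend on $T$, and the norm is at most $CL$ for $T$ large.

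Each core is now a cone with apex $o$, so (12) holds for all $s\ge s_0$. For $T$ large, the borders still lie in $\{t_m\le\tau\}$, and (16) holds. Only Step 5 needs a new argument.

On $\{D\le w,\ 0\le t_m\le x\}$, we have $|\xi|_\infty\le\omega r+w$ and $t_m\ge\theta_mr/2-Cw$. Hence $|\xi|_\infty\le C(x+w)$. For fixed $\xi$, the conditions $0<D\le w$ and $0\le t_m\le x$ confine $r$ to a set of length at most $C\min(w,x)$. Therefore
$$\big|\{0<D\le w,\ 0\le t_m\le x\}\big|\le Cwx(x+w)^{n-2}.$$

Let $1\le y_m\le T$. On the border $G_m\le n+A$, so $\tilde Y_m>y_m$ implies $L\ell(t_m)\ge\Lambda:=cLy_m$. For $T$ large, the function $y\mapsto e^{y/n}/y$ attains its maximum over $[1,T]$ at $T$. Thus $1/\Lambda\le Ce^{-y_m/n}/M$. Slicing as in Step 5 gives
$$\big|\text{border}\cap\{\tilde Y_m>y_m\}\big|\le C\sum_{j\ge0}\frac{j+1}{\Lambda}\,e^{-(y_m+j)/n}\Big(e^{-y_m/n}+\frac{j+1}{\Lambda}\Big)^{n-2}\le\frac CM\,e^{-y_m}.$$
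For $y_m>T$, this measure is at most $Ce^{-T}/M$ by monotonicity.

For $M$ large, we obtain $\tilde Q=Q+O(\eta\,\Omega)+O(e^{-T})$. With $\eta$ a small multiple of $\epsilon$ and $T=\log(1/(\eta p))$, requirement (a) follows. ■
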